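# A min-cut law for the rank of coded broadband arrays

Claude

*Autonomous unpublished manuscript*

## I. Coded arrays and degrees of freedom

We determine how many degrees of freedom of a scene survive when a large broadband array is read through few beams. Srinivasa, Davenport and Romberg [1] observed that bandwidth can replace beams when the range of the scene is known. The same $l$ weight vectors (*aperture codes*) act at every frequency, so the array applies a repeated block diagonal (RBD) sketch. They bounded the number of codes that preserve the row space of an exactly low-rank matrix, and in [2] they extended the model to known depth profiles. The bound in [1] is at least the rank of one block, and it says nothing about noise. The quantity that matters for imaging is the number of *significant* singular values of the coded operator.

We compute this number asymptotically for far-field surfaces with a known analytic depth profile. No code exceeds a minimum cut between the phase space of the scene and the time-frequency plane: the remaining singular values are exponentially small. Complex Gaussian codes attain the cut for planar arrays, with a number of beams proportional to the width of the array. They also attain it for linear arrays with any fixed number of beams, even one, if the profile is not affine or if the geometry is the centered constant-range one. In that last model, with a band $[b,1]$, any $l\ge2$ Gaussian beams keep a fraction $1-b^{l/2}$ of the degrees of freedom. Keeping all of them takes logarithmically many designed beams, and we find the constant.

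Phase-space counts for uncoded operators go back to Landau [3]; see also [4]. Stable sparse linear arrays for broadband imaging are designed in [5]. Our limiting equations have the form known for matrices with independent entries [6], and we derive them by the methods of [7, 8]. General comparisons with free probability [9] need a small parameter, which here is of order $l^{-1/2}$, so they do not cover a fixed number of beams. We show that curvature of the depth profile can replace this parameter. At constant range the operator instead resembles a random Toeplitz matrix [10], and we use a separate argument.

## II. Problem formulation

Write $e(s)=\exp(2\pi i s)$, and $|\cdot|$ for Lebesgue measure. Let $d=1$ for a linear array and $d=2$ for a planar one. The aperture $\Omega\subset\mathbb R^d$ and the field of view $\Theta\subset(-\frac12,\frac12)^d$ are compact convex sets with nonempty interior. The $m\sim|\Omega|N^d$ antennas are the points $p\in\Omega\cap N^{-1}\mathbb Z^d$. All frequencies in $B=[b,1]$ are observed, where $0<b<1$, and we put $\Lambda=\ln(1/b)$.

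The scene has an unknown reflectivity $f\in L^2(\Theta)$ and a known depth profile $R$, real-analytic near $\Theta$. Antenna $p$ records

$$A_pf(\omega)=\int_\Theta f(\theta)\,e(-N\omega\,\tau(p,\theta))\,d\theta,\qquad \tau(p,\theta)=p\cdot\theta+R(\theta), \tag{1}$$

as an element of $L^2(B)$. Let $A$ be the stack of the $A_p$. A code $\phi\in\mathbb C^{l\times m}$ gives the RBD sketch $Y=\Phi A$, where

$$(Yf)_a=\sum_p\phi_{ap}A_pf,\qquad a=1,\dots,l. \tag{2}$$

A *Gaussian code* has independent circular complex Gaussian entries of variance $1/l$, so that $\mathbb E\,Y^*Y=A^*A$. Since $Np\in\mathbb Z^d$ and $\omega\Theta$ lies in a unit cell, Parseval's identity gives

$$\|A\|\le C,\qquad \|Y\|_F\le C\|\phi\|_F. \tag{3}$$

Constants never depend on $N$. Unless stated otherwise, $N\to\infty$ with $l/N^{d-1}\to c\in(0,\infty)$. For a linear array this means that $l=c$ is a fixed integer.

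## III. Main results

Put $Z=\Omega\times\Theta\times B$. At frequency $\omega$, antenna $p$ senses the local spatial frequency $\xi=\omega\nabla_\theta\tau$ of the scene at $\theta$, and receives it at time $t=\tau$. This gives two maps on $Z$,

$$\pi_1(p,\theta,\omega)=(\theta,\ \omega\nabla_\theta\tau),\qquad \pi_2(p,\theta,\omega)=(\tau,\ \omega).$$

Let $X=\pi_1(Z)$ and $T=\pi_2(Z)$. A set $S\subset X$ is received in the region $\Gamma(S)=\pi_2(Z\cap\pi_1^{-1}S)$. Define

$$r(c)=\inf_{S\subset X\text{ compact}}\ \big(|X\setminus S|+c\,|\Gamma(S)|\big). \tag{4}$$

This is a continuous form of the minimum vertex cover in König's theorem. We distinguish two cases.

- **(G)** Either $d=2$, or $d=1$ and $R$ is not affine.
- **(C)** $d=1$, $R$ is constant, $\Omega=[-1,1]$ and $\Theta=[-\theta_0,\theta_0]$.

**Theorem 1.** *For every $\epsilon>0$ there is $\delta>0$ with the following properties.*

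*(a) For all large $N$ and every code $\phi$, the operator $Y$ is within $e^{-\delta N}\|\phi\|$, in Frobenius norm, of an operator of rank at most $(r(c)+\epsilon)N^d$.*

*(b) In cases (G) and (C), for a Gaussian code, with probability tending to one at least $(r(c)-\epsilon)N^d$ singular values of $Y$ exceed $\delta$.*

Thus, in these cases, designing the code for the geometry cannot improve the leading term, even if any subexponential amplification of noise is tolerated. In case (G) we also find the performance at every noise level. Put

$$\mathcal D(\lambda)=\ln\det(I+Y^*Y/\lambda).$$

This is the mutual information between a white Gaussian scene and the beams, under white noise of variance $\lambda$.

**Theorem 2.** *In case (G), for a Gaussian code and every $\lambda>0$, $N^{-d}\mathcal D(\lambda)$ converges in mean square to*

$$\mathcal I(\lambda)=\inf_{u,v\ge0}\Big[\int_X\psi(u)+c\int_T\psi(v)+\frac1\lambda\int_Z e^{-u\circ\pi_1-v\circ\pi_2}\Big], \tag{5}$$

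*where $\psi(s)=e^{-s}-1+s$, and $u,v$ are measurable functions on $X,T$.*

In case (C) the uncoded array has $|X|N=4\theta_0N$ degrees of freedom, and the trade-off is explicit.

**Theorem 3.** *Assume (C).*

*(a) $r(1)=2\theta_0(1-b)$, and $r(l)=4\theta_0(1-b^{l/2})$ for every integer $l\ge2$.*

*(b) Some code with $l\le2\Lambda^{-1}\ln N+C$ and $\|\phi\|\le\sqrt N$ satisfies $\|Af\|\le C\|Yf\|$ for all $f$.*

*(c) Fix $\epsilon,M>0$. If $N$ is large and $l\le(2-\epsilon)\Lambda^{-1}\ln N$, then every code has a unit-norm scene $f$ with $\|Af\|^2\ge\Lambda/2$ and $\|Yf\|\le N^{-M}\|\phi\|$.*

For an octave of bandwidth, counting equations and unknowns gives $\min(|X|,l|T|)$ and suggests that four beams suffice. In fact four beams keep $3/4$ of the degrees of freedom, and each further pair halves the loss. The code in (b) is a sparse array based on the coverage idea of [5]. Part (c) shows that no combination of antennas improves its leading constant.

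We do not prove Theorem 1(b) for linear arrays with affine profiles outside (C). We also do not claim that Gaussian codes attain the constant in Theorem 3(b).

## IV. The bound for arbitrary codes

We use sampling with a Gaussian multiplier, as in [11].

**Lemma 1.** *Let $I,J\subset\mathbb R^n$ be cubes, $n\le2$. Consider real functions $\varphi$ with $\nabla\varphi(I)\subset J$ that extend holomorphically, with a common bound, to a fixed complex neighborhood of $I$. For every $\eta>0$ there is $\gamma>0$ such that, for large $N$, all the functions $e(N\varphi)$ lie within $e^{-\gamma N}$, uniformly on $I$, of one space of dimension at most $(1+\eta)|I||J|N^n$.*

*Proof.* Let $n=1$. After a modulation, $J=[-\Delta/2,\Delta/2]$. Fix $\Delta<\Delta_1<\Delta_2$. For small $h<\Delta_2-\Delta_1$, the function $g=e(N\varphi)$ satisfies $|g(z)|\le e^{\pi N\Delta_1|\operatorname{Im}z|}$ within distance $2h$ of $I$. For $y\in I$, integrate

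$$\frac{g(z)\,\sin(\pi N\Delta_2y)\,e^{-N(z-y)^2}}{(z-y)\,\sin(\pi N\Delta_2z)}$$

around a rectangle. Its horizontal sides are $\operatorname{Im}z=\pm h$. Its vertical sides pass midway between zeros of the sine, at the first such points at distance at least $h$ from $I$.

On this contour $|\sin(\pi N\Delta_2z)|\ge\frac14e^{\pi N\Delta_2|\operatorname{Im}z|}$, so the integrand is $O(e^{-Nh^2})$. With $y_j$ the enclosed zeros, the residue theorem gives

$$g(y)=\sum_jg(y_j)\,\frac{\sin\pi N\Delta_2(y-y_j)}{\pi N\Delta_2(y-y_j)}\,e^{-N(y-y_j)^2}+O(e^{-Nh^2}).$$

There are $(|I|+2h)\Delta_2N+O(1)$ terms. Take $h$ and $\Delta_2-\Delta$ small. For $n=2$, apply the formula in each variable, which multiplies the error by $O(N)$. ∎

*Proof of Theorem 1(a).* Fix a compact $S\subset X$ and $\eta>0$. As an open set $U$ shrinks to $S$, the compact sets $\Gamma(X\cap\overline U)$ decrease to $\Gamma(S)$. Choose $U\supset S$ with $|\Gamma(X\cap\overline U)|\le|\Gamma(S)|+\eta$.

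For small $\Delta$, cut $\theta$-space into cubes $I$ of side $\Delta^2$, and $B$ into intervals $B'$ of length at most $\Delta^2$. Cut $\xi$-space into cubes $J$, and the time axis into intervals $J'$, of side $\Delta$. Call a block $\{p\}\times(I\cap\Theta)\times B'$ *marked* if its image under $\pi_1$ meets $U$. Split the kernel of $A$ into its marked and unmarked parts.

On an unmarked block, fix $p$ and $\omega$. On $I$, the gradient of $\theta\mapsto\omega\tau$ lies in a cube of side $\Delta+C\Delta^2$ concentric with some $J$, where $I\times J$ meets the compact set $X\setminus U$. Lemma 1 supplies one space for each such pair $(I,J)$. As $\Delta\to0$, the total volume of these pairs tends to $|X\setminus U|$. So the unmarked kernel, as a function of $\theta$, is exponentially close to a single space $\mathcal V$ with

$$\dim\mathcal V\le(|X\setminus S|+\eta)N^d.$$

On a marked block, fix $p$ and $\theta$. The kernel is $e(-N\omega t)$ on $B'$, with $t\in J'$, and $J'\times B'$ lies within $C\Delta$ of $\Gamma(X\cap\overline U)$. By Lemma 1, the marked kernel, as a function of $\omega$, is exponentially close to a single space $\mathcal W$ with

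$$\dim\mathcal W\le(|\Gamma(S)|+2\eta)N.$$

Hence $A=A'+A''+E$, where $\operatorname{rank}A'\le\dim\mathcal V$, every $A_p''$ has range in $\mathcal W$, and $\|E\|_F\le e^{-\delta N}$. The code does not depend on frequency, so $\Phi A''$ has range in $\mathcal W^l$. Thus $Y-\Phi E$ has rank at most $\dim\mathcal V+l\dim\mathcal W$. Take $S$ nearly optimal and $\eta$ small. ∎

## V. The spectrum for Gaussian codes

This section proves Theorem 2. By (3) and the Gaussian Poincaré inequality, in every geometry,

$$\operatorname{Var}\mathcal D(\lambda)=O(N^d). \tag{6}$$

It therefore suffices to find the limit of the mean.

### A. Smoothing

Take $\chi\in C_c^\infty(\operatorname{int}Z)$ with $0\le\chi\le1$, vanishing near the null set $\{\nabla_\theta\tau=0\}$. Multiply the kernel in (1) by $\chi$, and call the resulting sketch $Y_\chi$. This changes $\mathcal D$ by at most

$$\lambda^{-1}\|Y-Y_\chi\|_F\,(\|Y\|_F+\|Y_\chi\|_F),$$

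and $N^{-d}\,\mathbb E\|Y-Y_\chi\|_F^2\to\int_Z(1-\chi)^2$. Inserting $\chi^2$ in the last term of (5) changes $\mathcal I$ by at most $\lambda^{-1}\int_Z(1-\chi^2)$.

We can let $\chi\uparrow1$ at the end, so we make both changes for the rest of this section. The $A_p$ now map $L^2(\mathbb R^d)$ to $L^2(\mathbb R)$. Expanding $\chi$ in an absolutely convergent Fourier series shows that (3) still holds.

### B. Covariance maps

Define

$$\mathcal L_1M=\sum_pA_p^*MA_p,\qquad \mathcal L_2M=\frac1l\sum_pA_pMA_p^*.$$

Use the norm $\|M\|_{(1)}=N^{-d/2}\|M\|_F$ for operators on scenes, and $\|M\|_{(2)}=N^{-1/2}\|M\|_F$ for operators on one beam. Write $M\approx M'$ if the relevant norm of $M-M'$ tends to zero.

A *symbol* is a constant plus a smooth compactly supported function. On the two sides, $\operatorname{Op}(a)$ has the kernels

$$N^d\!\int a(\theta,\xi)\,e(N\xi\cdot(\theta-\theta'))\,d\xi,\qquad N\!\int a(t,\omega)\,e(-Nt(\omega-\omega'))\,dt.$$

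We use three standard facts [12, Ch. 4]. The operator $\operatorname{Op}(a)$ is bounded uniformly in $N$. We have $\operatorname{Op}(a)\operatorname{Op}(a')\approx\operatorname{Op}(aa')$. For compactly supported $a$, the normalized Frobenius norm of $\operatorname{Op}(a)$ is $\|a\|_{L^2}$.

Let $\pi_{i*}$ denote push-forward of densities, and put

$$L_1a=\pi_{1*}(\chi^2\,a\circ\pi_2),\qquad L_2a=c^{-1}\pi_{2*}(\chi^2\,a\circ\pi_1).$$

For a symbol $a$ these are smooth and compactly supported, because both $\pi_i$ are submersions on the support of $\chi$.

**Lemma 2.** *For every symbol $a$, $\mathcal L_i\operatorname{Op}(a)\approx\operatorname{Op}(L_ia)$. Both $\mathcal L_i$ are uniformly bounded between the normalized Frobenius norms.*

*Proof.* Apply $\operatorname{Op}(a)$ to $\chi e(-N\omega\tau)$ in $\omega$, or to $\chi e(N\omega\tau)$ in $\theta$. Rescaling the integration variable by $N$ shows that the phase is kept. The amplitude becomes a function $a_N$ with bounded derivatives, tending to $\chi\,a\circ\pi_2$ or $\chi\,a\circ\pi_1$ respectively.

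With $z=N(\theta-\theta')$, the kernel of $\mathcal L_1\operatorname{Op}(a)$ is therefore $N^d$ times

$$N^{-d}\sum_p\int\chi(p,\theta,\omega)\,a_N(p,\theta',\omega)\,e\big(N\omega(\tau(p,\theta)-\tau(p,\theta'))\big)\,d\omega.$$

The coordinates of $\omega(\theta-\theta')$ stay in a compact subset of $(-1,1)$. Summation by parts in $p$ thus bounds this expression by $C(1+|z|)^{-3}$. For fixed $\theta,z$ it tends to $\int L_1a(\theta,\xi)\,e(\xi\cdot z)\,d\xi$, by Riemann sums.

With $z=N(\omega-\omega')$, the kernel of $\mathcal L_2\operatorname{Op}(a)$ is $N$ times

$$\frac1{lN}\sum_p\int\chi(p,\theta,\omega)\,a_N(p,\theta,\omega')\,e(-z\tau)\,d\theta.$$

Integration by parts in $\theta$ gives the same bound, and the limit is $\int L_2a(t,\omega)\,e(-zt)\,dt$. Dominated convergence proves the first claim.

Schur's test gives $\|\mathcal L_iI\|\le C$. The Kadison–Schwarz inequality then gives

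$$\|\mathcal L_1M\|_F^2\le\|\mathcal L_1I\|\operatorname{tr}\mathcal L_1(M^*M)\le Cl\,\|M\|_F^2.$$

Since $l\mathcal L_2$ is the adjoint of $\mathcal L_1$, the second claim follows. ∎

### C. Fluctuations

Put $\Psi(M)=\lambda(\lambda+M)^{-1}$ and $K_1=\Psi(Y^*Y)$. Let $K_2$ be the average of the $l$ diagonal blocks of $\Psi(YY^*)$. Write $W_i=K_i-\mathbb EK_i$. We have $0\preceq K_i\preceq I$ and

$$l\operatorname{tr}(I-K_2)=\operatorname{tr}(I-K_1)\le\|Y\|_F^2/\lambda.$$

Hence $\mathbb E\|I-K_i\|_{(i)}^2$ and $\mathbb E\|W_i\|_{(i)}^2$ are bounded.

**Lemma 3.** *In case (G), $\mathbb E\|\mathcal L_1W_2\|_{(1)}^2\to0$ and $\mathbb E\|\mathcal L_2W_1\|_{(2)}^2\to0$.*

*Proof.* Both resolvents are Lipschitz functions of $Y$ in Frobenius norm. By (3) and the Poincaré inequality, the covariance operators of $W_1$ and $W_2$ have norms $O(1/l)$ and $O(1/l^2)$. As a map between spaces of Hilbert–Schmidt operators, $\mathcal L_1$ satisfies

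$$\|\mathcal L_1\|_{HS}^2=\sum_{p,p'}|\operatorname{tr}A_p^*A_{p'}|^2=O(N^d),$$

because the Gram matrix of the $A_p$ is bounded, by (3). Both expectations are therefore $O(l^{-2})$. This settles $d=2$.

Let $d=1$. It suffices to write $\mathcal L_1=\mathcal L'+\mathcal L''$, where $\|\mathcal L'\|_{HS}^2/N$ is arbitrarily small and the operator norm of $\mathcal L''$ tends to zero. The covariance bounds then control $\mathcal L'$, and the bounds on $\mathbb E\|W_i\|_{(i)}^2$ control $\mathcal L''$. Taking adjoints handles $\mathcal L_2$.

The map $\mathcal L_1$ takes kernels $M(\omega,\omega')$ to kernels in $(\theta,\theta')$. Its own kernel is $N\alpha\,e(N\omega R(\theta)-N\omega'R(\theta'))$, where

$$\alpha=N^{-1}\sum_p\chi(p,\theta,\omega)\,\chi(p,\theta',\omega')\,e(Np(\omega\theta-\omega'\theta')).$$

By summation by parts, $\alpha$ decays faster than any power of $N|\omega\theta-\omega'\theta'|$. Let $\mathcal L''$ be $\mathcal L_1$ with its output restricted to

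$$\mathcal G=\{(\theta,\theta')\in\Theta^2:\ |\theta|\ge\eta,\ |\theta'|\ge\eta,\ |R'(\theta)-R'(\theta')|\ge\eta\}.$$

Integrating in $\omega$ and $\omega'$ gives

$$\|\mathcal L'\|_{HS}^2\le CN\int_{\Theta^2\setminus\mathcal G}\frac{d\theta\,d\theta'}{\max(|\theta|,|\theta'|)}.$$

The integral tends to zero with $\eta$, since $R'$ is analytic and not constant.

On $\mathcal G$, substitute $\theta'=s\theta$ and $\omega=(s+z/N)\omega'$. With $g_s(\theta)=sR(\theta)-R(s\theta)$, we get

$$(\mathcal L''M)(\theta,s\theta)=\iint\beta\;e(N\omega'g_s(\theta))\,M((s+z/N)\omega',\omega')\,d\omega'\,dz.$$

Here $\beta=\omega'\alpha\,e(z\omega'R(\theta))$. Since $N(\omega\theta-\omega'\theta')=z\omega'\theta$, both $\beta$ and its $\omega'$-derivatives are $O_\eta((1+|z|)^{-2})$.

Fix $s$ and $z$, and let $Q$ be the inner integral operator. After two integrations by parts, the kernel of $QQ^*$ is

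$$O_\eta\big((1+|z|)^{-4}\,(1+N|g_s(\theta_1)-g_s(\theta_2)|)^{-2}\big).$$

On the relevant slice of $\mathcal G$ we have $|g_s'|=|s|\,|R'(\theta)-R'(s\theta)|\ge\eta^2$. As $g_s''=O_\eta(1)$, the slice is covered by $O_\eta(1)$ intervals on which $|g_s'|\ge\eta^2/2$. Schur's test gives $\|Q\|=O_\eta(N^{-1/2}(1+|z|)^{-2})$.

The substitutions have Jacobians bounded above and below. Integrating in $s$, and using Minkowski's inequality in $z$, we obtain $\|\mathcal L''\|=O_\eta(N^{-1/2})$. ∎

### D. The limiting equations

Let $A_{ap}$ be $A_p$ placed in beam $a$. Then $\partial(YK_1)/\partial\phi_{ap}=\Psi(YY^*)A_{ap}K_1$. Gaussian integration by parts, and its counterpart for $Y^*$, give

$$\lambda(I-\mathbb EK_1)=\mathbb E[(\mathcal L_1K_2)K_1],\qquad \lambda(I-\mathbb EK_2)=\mathbb E[(\mathcal L_2K_1)K_2]. \tag{7}$$

By Lemma 3, $\mathbb EK_1\approx\Psi(\mathcal L_1\mathbb EK_2)$ and $\mathbb EK_2\approx\Psi(\mathcal L_2\mathbb EK_1)$.

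On positive operators, $F=\Psi\circ\mathcal L_1\circ\Psi\circ\mathcal L_2$ preserves order and is uniformly Lipschitz in $\|\cdot\|_{(1)}$. Hence, for every fixed $n$,

$$\mathbb EK_1\approx F^n(\mathbb EK_1),\qquad F^n(0)\preceq F^n(\mathbb EK_1)\preceq F^n(I). \tag{8}$$

If $M\succeq0$ and $M\approx\operatorname{Op}(a)$ with $a\ge0$, the product rule gives $\Psi(M)\approx\operatorname{Op}(\Psi(a))$. By Lemma 2, the two ends of (8) therefore have as symbols the iterates of $\Psi\circ L_1\circ\Psi\circ L_2$, started at $0$ and at $1$. These iterates converge monotonically. Each limit $k_1$ gives a solution of

$$k_1=\frac\lambda{\lambda+L_1k_2},\qquad k_2=\frac\lambda{\lambda+L_2k_1}. \tag{9}$$

Put $k_1=e^{-u}$ and $k_2=e^{-v}$. The functions $u,v$ are bounded and nonnegative, and vanish outside $X,T$. Equations (9) say that $(u,v)$ is stationary for the smoothed functional (5). That functional is strictly convex, so $(u,v)$ is its unique minimizer, and the two limits agree almost everywhere.

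The Frobenius norm is monotone on positive operators. So (8) shows that, as $N\to\infty$ and then $n\to\infty$, each $\mathbb EK_i$ is approximated by operators whose symbols differ from $k_i$ by $o(1)$ in $L^2$.

Now take the trace in (7):

$$\lambda\,\mathbb E\operatorname{tr}(I-K_1)=\|A\|_F^2-l\operatorname{tr}[(I-\mathbb EK_2)\mathcal L_2I]-\mathbb E\operatorname{tr}[(\mathcal L_1K_2)(I-K_1)].$$

Lemma 3 lets us replace $K_2$ by its mean in the last term. The last two terms are then Frobenius inner products, so

$$N^{-d}\lambda\,\mathbb E\operatorname{tr}(I-K_1)\ \longrightarrow\ \int_Z\chi^2\,(k_1\circ\pi_1)(k_2\circ\pi_2).$$

The left side is the derivative of $N^{-d}\,\mathbb E\mathcal D$ with respect to $1/\lambda$, and is uniformly bounded. The right side is a supergradient of $\mathcal I$, which is concave in $1/\lambda$. Both $\mathcal D$ and $\mathcal I$ tend to zero with $1/\lambda$. Integrating, and then letting $\chi\uparrow1$, proves Theorem 2. ∎

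## VI. From the spectrum to the cut

**Lemma 4.** *Suppose that a Gaussian code satisfies*

$$\liminf_{\lambda\to0}\ \liminf_{N\to\infty}\ \frac{\mathbb E\,\mathcal D(\lambda)}{N^d\ln(1/\lambda)}\ge r.$$

*Then the conclusion of Theorem 1(b) holds with $r$ in place of $r(c)$.*

*Proof.* With probability tending to one, $\|\phi\|_F^2$ and $\|Y\|_F^2$ are at most $CN^d$. Fix $\lambda<1$, and let $n$ be the number of singular values above $\sqrt\lambda$. They contribute at most $n\ln(1/\lambda)+\|Y\|_F^2$ to $\mathcal D$. Every other singular value contributes at most $\ln2$. By Theorem 1(a), those beyond the first $CN^d$ contribute $o(1)$ in total.

Thus $\mathcal D\le n\ln(1/\lambda)+CN^d$ for large $N$, with $C$ independent of $\lambda$. Use (6) and take $\lambda$ small. ∎

*Proof of Theorem 1(b) in case (G).* Put $L=\ln(1/\lambda)$. By Theorem 2 and Lemma 4, it suffices to show that $\liminf\mathcal I(\lambda)/L\ge r(c)$. The choice $u=L$, $v=0$ shows that $\mathcal I\le CL$.

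Take near-minimizers in (5) along a sequence realizing the lower limit. Set $\hat u=\min(u/L,1)$ and $\hat v=\min(v/L,1)$. Since $\psi(s)\ge s-1$,

$$\int_X\hat u+c\int_T\hat v\le\mathcal I/L+o(1).$$

For each $\eta>0$, the subset of $Z$ on which $\hat u\circ\pi_1+\hat v\circ\pi_2\le1-\eta$ has measure at most $CLe^{-\eta L}$.

Pass to weak-* limits $u_*,v_*$. Both $\pi_i$ are submersions almost everywhere, so composition with them preserves weak-* convergence. Hence $u_*\circ\pi_1+v_*\circ\pi_2\ge1$ almost everywhere on $Z$.

Consider $S=\{x\in X:u_*(x)<s\}$ and $E=\{v_*>1-s\}$. Averaging over $s\in(0,1)$, we find an $s$ with

$$|X\setminus S|+c|E|\le\liminf\mathcal I/L.$$

Almost every point of $Z\cap\pi_1^{-1}S$ lies in $\pi_2^{-1}E$.

It remains to remove the exceptional null set. Let $S'\subset S$ be a compact set of density points of $S$, and let $\zeta\in Z\cap\pi_1^{-1}S'$. Since $\pi_1$ is a submersion everywhere, $\pi_1^{-1}S$ has density one at $\zeta$. The convex set $Z$ has positive lower density there, and so $\pi_2^{-1}E$ does too.

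The map $\pi_2$ is a submersion wherever $\theta\ne0$, and the points with $\theta=0$ map into a line. Outside that line, $E$ therefore cannot have density zero at $\pi_2(\zeta)$. Lebesgue's density theorem gives $|\Gamma(S')|\le|E|$. Letting $|S\setminus S'|\to0$ yields $r(c)\le|X\setminus S|+c|E|$. ∎

## VII. Linear arrays at constant range

A constant profile only multiplies the outputs by a phase, so take $R=0$. Then $A_pf(\omega)=\hat f(Np\omega)$. The antennas act by commuting dilations, and the proof of Lemma 3 does not apply.

*Proof of Theorem 3(a) and of Theorem 1(b) in case (C).* We first exhibit the cuts. Taking $S=X$ gives $r(1)\le2\theta_0(1-b)$. For $l\ge2$, put $D=\theta_0b^{l/2}$ and $S=\{(\theta,\xi)\in X:|\theta\xi|\le D\}$. Then $|S|=4D+2Dl\Lambda$. Since $\theta\xi=t\omega$ on $Z$, we have $|\Gamma(S)|\le2D\Lambda$. Hence $r(l)\le4\theta_0-4D$.

We now show that Gaussian codes attain these values. The determinant

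$$\det(I+Y^*Y/\lambda)=\sum_j\lambda^{-j}\|\wedge^jY\|_F^2$$

is the squared norm of a holomorphic function of $\phi$. So $\mathcal D$ is plurisubharmonic. Rotate any fixed set of entries of $\phi$ by a common phase and average. The sub-mean inequality shows that setting those entries to zero cannot increase $\mathbb E\mathcal D$. We keep only a few narrow clusters of antennas.

Extend the operators to $f\in L^2(\mathbb R)$, and make the unitary changes of variable

$$H_\pm(x)=(Ne^{-x})^{1/2}\hat f(\pm Ne^{-x}),\qquad h(\omega)\mapsto e^{-u/2}h(e^{-u}),\quad 0\le u\le\Lambda.$$

The antenna $p=\pm e^{-y}$ now outputs $(N|p|)^{-1/2}H_\pm(u+y)$. For small $\eta>0$, the *cluster at $y_0$* consists of the antennas of one sign with $y\in[y_0,y_0+\eta]$. With its Gaussian weights, it acts by convolution. At each point, its Fourier multiplier $\mu$ is a circular Gaussian variable, with a common variance that tends to $\eta/l$.

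Put $j=\lfloor l/2\rfloor$, and assign intervals of $x$ to clusters as follows.

- For each sign and $0\le i<j$, one beam uses the cluster at $i\Lambda$. It is assigned $[i\Lambda+\eta,(i+1)\Lambda]$.
- If $l\ge3$ is odd, the last beam uses the positive cluster at $j\Lambda$ and the negative cluster at $(j-\frac12)\Lambda$. Each is assigned $[j\Lambda+\eta,(j+\frac12)\Lambda]$, with its own sign.
- If $l=1$, the beam uses the positive cluster at $0$, which is assigned $[\eta,\Lambda]$.

Each cluster carries its interval into $[0,\Lambda]$ without truncation. The two half-length intervals land in $[0,\Lambda/2]$ and $[\Lambda/2,\Lambda]$. The only other coupling is from the last full negative interval into the last beam. So, on inputs supported in these intervals, the operator is block triangular, and its diagonal blocks are untruncated convolutions.

Let $J$ be the range of $\xi=\pm e^{-x}$ on one assigned interval. Choose $\kappa\in C_c^\infty(J)$ equal to one on an interval of length $\ell$, and choose $\theta_1<\theta_0$. The functions

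$$\hat f(N\xi)=\kappa(\xi)\sum_{|k|\le N\ell\theta_1}c_k\,e(k\xi/\ell)$$

form a space of dimension $n=2N\ell\theta_1+O(1)$. Their relative energy outside $\Theta$ is smaller than any power of $N$. Restricting them to $\Theta$ thus changes the expected regularized log-determinant by $o(1)$.

Let $Q$ be the corresponding diagonal block, restricted to this space, and let $H_1,\dots,H_n$ be an orthonormal eigenbasis of $Q^*Q$. Jensen's inequality gives

$$\ln\det Q^*Q\ge\int\sum_k|\hat H_k|^2\,\ln|\mu|^2.$$

The sum does not depend on the orthonormal basis, so it is deterministic. The right side therefore has mean at least $-C_\eta n$.

Project each block of outputs onto the range of its diagonal block. This leaves a square block triangular matrix, so the Gram determinant of the whole operator is at least the product of those of its diagonal blocks. If $n_{\rm tot}$ is the sum of the dimensions, we obtain

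$$\mathbb E\,\mathcal D(\lambda)\ge n_{\rm tot}\,(\ln(1/\lambda)-C_\eta)-o(1).$$

Take $\eta$ small, each $\ell$ close to $|J|$, and $\theta_1$ close to $\theta_0$. Then $n_{\rm tot}/N$ is as close as we like to the value claimed in Theorem 3(a). Lemma 4 shows that Gaussian codes attain this value. By Theorem 1(a) it is at most $r(l)$, so it equals $r(l)$. ∎

*Proof of Theorem 3(b).* Index the antennas by $n=Np$. Put $n_0=N$ and $n_{i+1}=\lceil bn_i\rceil$, and stop at the first $n_i\le n_*=2/(1-b)$. Since $n_i\le b^iN+1/(1-b)$, this takes at most $\Lambda^{-1}\ln N+C$ steps.

Give one beam to each antenna $\pm n_i$ and to each antenna with $|n|\le n_*$, using the weight $\max(|n|,1)^{1/2}$. The intervals $n_iB$ cover $[bn_*,N]$, so

$$\|Yf\|^2\ge\int_{bn_*\le|\xi|\le N}|\hat f(\xi)|^2\,d\xi.$$

The unused antennas contribute to $\|Af\|^2$ at most this integral weighted by $\sum_{n:\,\xi\in nB}|n|^{-1}$. That weight is bounded. ∎

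*Proof of Theorem 3(c).* Fix a small $\eta>0$, and put $q=N^\eta$ and $L=(1-2\eta)\ln N$. Let $\kappa$ be smooth, supported in $[0,L+2]$ and equal to one on $[1,L+1]$, with derivatives bounded independently of $N$. Consider the scenes

$$f(\pm\theta_0e^{-s})=e^{s/2}\kappa(s)P_\pm(s),$$

where $P_\pm$ are trigonometric polynomials of period $L$ with frequencies in $[-q,q]$. They form a space of dimension at least $4qL-2$.

These scenes satisfy $\|f'\|\le Cqe^L\|f\|=CN^{1-\eta}\|f\|$. Parseval's identity for $f$ and $f'$ gives

$$\sum_{|n|\le N}|\hat f(n\omega)|^2=(\omega^{-1}-o(1))\|f\|^2.$$

So $\|Af\|^2=(\Lambda-o(1))\|f\|^2$ on the whole space.

With $F_\pm(s)=e^{-s/2}\kappa(s)P_\pm(s)$, a change of variable gives

$$A_pf(e^{-u})=\theta_0\sum_\pm\int F_\pm(s-u)\,e(\mp Np\theta_0e^{-s})\,ds.$$

As a function of $u$, $F_\pm(s-u)$ is a combination of exponentials of frequency at most $q$, with uniformly smooth amplitudes. Multiply it by a smooth cutoff equal to one on $[0,\Lambda]$ and supported in an interval of length $(1+\eta)\Lambda$. In its Fourier series on that interval, the terms of frequency above $(1+\eta)q$ sum to $O(N^{-k})\|f\|$ for every $k$.

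Hence every $A_pf$ is within $O(N^{-k})\|f\|$ of a single space $\mathcal W$, of dimension at most $2(1+\eta)^2q\Lambda+1$. Choose $\eta$ so that $(2-\epsilon)(1+\eta)^2<2(1-2\eta)$. Then $l\dim\mathcal W<4qL-2$ for large $N$. Some unit-norm scene in our space therefore has $Yf$ orthogonal to $\mathcal W^l$. For this scene, $\|Yf\|\le N^{-M}\|\phi\|$. ∎

## References

[1] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Sketching with structured matrices for array imaging," extended abstract.

[2] R. S. Srinivasa, M. A. Davenport, and J. Romberg, "Trading beams for bandwidth: Imaging with randomized beamforming," *arXiv:1902.00075*, 2019.

[3] H. Landau, "On Szegő's eigenvalue distribution theorem and non-Hermitian kernels," *J. Analyse Math.*, vol. 28, pp. 335–357, 1975.

[4] M. Franceschetti, "On Landau's eigenvalue theorem and information cut-sets," *arXiv:1405.1761*, 2014.

[5] Z. Zhou and W. Dai, "Wideband large-array processing and sparse design for angle imaging," *arXiv:2608.13005*, 2026.

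[6] W. Hachem, P. Loubaton, and J. Najim, "Deterministic equivalents for certain functionals of large random matrices," *Ann. Appl. Probab.*, vol. 17, no. 3, pp. 875–930, 2007.

[7] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, no. 2, pp. 711–775, 2005.

[8] J. W. Helton, R. Rashidi Far, and R. Speicher, "Operator-valued semicircular elements: Solving a quadratic matrix equation with positivity constraints," *Int. Math. Res. Not.*, 2007.

[9] A. Bandeira, M. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, pp. 419–487, 2023.

[10] A. Sen and B. Virág, "Absolute continuity of the limiting eigenvalue distribution of the random Toeplitz matrix," *Electron. Commun. Probab.*, vol. 16, pp. 706–711, 2011.

[11] G. Schmeisser and F. Stenger, "Sinc approximation with a Gaussian multiplier," *Sampl. Theory Signal Image Process.*, vol. 6, no. 2, pp. 199–221, 2007.

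[12] M. Zworski, *Semiclassical Analysis*, American Mathematical Society, 2012.
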